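# Positional Attention: A Sharp Depth–Width Trade-off for Parallel Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel computation is a standard yardstick for the algorithms that a Transformer can execute. This paper asks how much depth one parallel round costs when attention weights depend only on positions. Back de Luca et al. simulate a round of Massively Parallel Computation, with $N$ machines of memory $s$, by $2\lceil\log N\rceil$ such layers. Their attention heads move words along fixed links, but a head can also add messages and broadcast the sum. Using this, we prove that $(1+\eta)\log N/\log(d^2/s)+O(1)$ layers per round suffice at every width $d\ge s\,\mathrm{polylog}\,N$, for any fixed $\eta>0$. The simulation handles all inputs and needs only logarithmic precision. Its leading constant is optimal for routing real-valued words. If a small failure probability is allowed, $R$ rounds take $kR+1$ layers at width $\tilde O(s+(Ns^{k+2})^{1/(2k+1)})$. In particular, the depth overhead of positional attention disappears at width $\tilde O(sN^{1/3})$.

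## 1 Introduction

A Transformer alternates between communication among tokens and computation within each token. Sanford, Hsu and Telgarsky [1] used this resemblance to simulate $R$ rounds of Massively Parallel Computation (MPC) with $R+1$ self-attention layers. In their construction, the data decide which tokens communicate.

Back de Luca, Giapitzakis, Yang, Veličković and Fountoulakis [2] studied *positional Transformers*, whose attention weights ignore the data. Their main theorem simulates $R$ rounds with $N+1$ nodes, $2s$ heads and $2R\lceil\log N\rceil$ layers. The proof passes through a static point-to-point network.

Better static networks are known, but they share a limitation. A node of width $d$ hears from at most $d$ others, so routing takes at least $\log N/\log(d+1)$ steps. Positional attention can do better, because one coordinate can hold a sum over many nodes. We show that the depth of a round is governed by

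$$\kappa=\frac{\log N}{\log(d^2/s)} .$$

**Our contributions.**

*Expressivity on all inputs.* A round can be simulated with $(1+\eta)\kappa+O(1)$ layers, deterministically and with logarithmic precision (Theorem 5.1). When $s=d^{o(1)}$, the leading term is half of what any static point-to-point network requires.

*A prescribed number of layers per round.* For every $k\ge1$ we give a simulation with $kR+1$ layers that succeeds with high probability (Theorem 5.2). For $k=1$ it matches the depth obtained for self-attention in [1].

*Optimality.* For one round with real-valued words, the coefficient of $\kappa$ cannot be less than one. The layer count of Theorem 5.2 is within one of the optimum, up to polylogarithmic factors in the width. For polylogarithmic $s$, the least width at depth $L$ is $\tilde\Theta(N^{1/(2L-1)})$ (Section 6).

## 2 Related work

**Empirical:** In the experiments of [2], positional Transformers need more layers than standard ones on an induction task. Arora et al. [3] find a related gap in associative recall between attention and gated convolutions.

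**Theoretical:** The closest result is the expressivity theorem of [2]. We reuse its sink node, node identifiers and one-hot encodings. Other attention mechanisms are compared with MPC in [1, 4].

For polynomially large memory, Chan et al. [5] make MPC communication independent of the data with constant overhead. Dong, Wang and Yi [6] determine the communication volume needed for oblivious permutation. Sorting networks with large comparators give order $\log N/\log s$ steps [7]. We therefore claim no novelty for that order of growth. Our subject is the exact trade-off, which point-to-point networks cannot attain in general.

The proofs borrow several ideas. Grids in which stations with $c$ ports share $c^2$ buses appear in Birk [8]. Messages are decoded from their sum in [1], and we do this with classical power sums. Random routes follow Valiant and Brebner [9]. Our deterministic network is a high-radix relative of Upfal's multibutterfly [10]. Its last stage uses Columnsort [11] and peeling as in invertible Bloom lookup tables [12]. The lower bound applies the dimension method of Shoup and Smolensky [13] to Jacobians.

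## 3 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$ and $\oplus$ for concatenation. Logarithms are binary, and $\tilde O,\tilde\Theta$ hide powers of $\log N$.

**Definition 3.1 (MPC).** An instance $\mathsf T$ has $N$ machines, each starting with $s$ real words. In each of $R$ rounds, every machine applies a Borel function to its memory and produces at most $s$ *packets*. A packet is a word together with a *header*, which lists the sender, a serial number in $[s]$, the destination and an optional tag in $[s]$. The packets that a machine receives form its new memory. At the end, each machine outputs $s$ words as a Borel function of its memory. We consider only inputs on which no machine ever receives more than $s$ packets in a round.

We call $\mathsf T$ a *$b$-bit instance* if its inputs, words and outputs are $b$-bit integers.

## 4 The Positional Transformer architecture

A layer, as defined in [2], maps a matrix $X$ with one row per node to

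$$\Phi\Big(\Big(\bigoplus_{h=1}^H A^{(h)}XW_V^{(h)}\Big)W_O\oplus X\Big),\qquad A^{(h)}=\operatorname{softmax}\big((PW_Q^{(h)})(PW_K^{(h)})^\top\big).$$

The positional encodings $P$ are fixed. The map $\Phi$ is a row-wise two-layer ReLU network with biases and, as in [2], unrestricted hidden size. The *width* is the largest number of columns of a layer's input, a layer's output or a matrix $W_O$.

Row $i\le N$ of the input holds the words of machine $i$ and the identifier $i$. Row $N+1$, the *sink*, is zero.

**Definition 4.1 (Simulation).** A model *simulates* $\mathsf T$ if both of the following hold.

1. For every input distribution and $\varepsilon>0$, some configuration has error at most $\varepsilon$ in every output coordinate with probability at least $1-\varepsilon$.
2. If $\mathsf T$ is a $b$-bit instance, some configuration is exact on every input, and all inputs and outputs of its maps $\Phi$ are integers of $b+O(\log(Ns))$ bits.

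It simulates $\mathsf T$ *with failure probability $\delta$* if, for every input distribution, configurations as in (1) and (2) exist that succeed with probability at least $1-\delta$.

Condition (1) is what universal approximation provides for Borel functions. By itself it admits a degenerate solution, in which the nodes round their inputs and share them as digits of one real number. The precision bound in (2) excludes this.

## 5 Expressivity of Positional Transformers

Our main result is the following.

**Theorem 5.1.** *For every $\eta>0$ there is a constant $C$ such that the following holds for all sufficiently large $N$, all $s$ and $R$, and all $d\ge s\log^CN$. Every MPC instance with $R$ rounds and $N$ machines of memory $s$ is simulated by a positional Transformer with $N+1$ nodes, width $d$, at most $s+d^{1-1/C}$ heads, and at most*

$$R\left((1+\eta)\frac{\log N}{\log(d^2/s)}+C\right)\quad\text{layers.}$$

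At the smallest permitted width, the head count is within the budget $2s$ of [2] once $s\ge\log^{C^2}N$.

*Proof overview:* We use a proxy model in which processors communicate through fixed sums (Appendix A). A $w\times w$ grid of processors of width about $sw$ acts as one switch for about $sw^2=d^2/s$ packets. Its rows receive broadcasts, and its columns add their outputs. About $\kappa$ levels of such switches connect all machines.

The difficulty is to avoid congestion on every input while spending only one layer per level. Each packet has several possible exits, and asking which one is free would triple the depth. Instead, copies of its header run two layers ahead and explore all exits. Blocked packets join a later wave, and the waves are pipelined. After a number of waves that is a small fraction of $\kappa$, only $N^{1-\Omega(1)}$ packets remain. These are delivered in constant depth.

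The second result removes the additive cost per round and allows width $O(s)$, at the price of a failure probability.

**Theorem 5.2.** *Let $k\ge1$ and $0<\delta<1$. Let $w,\lambda$ be powers of two with*

$$1\le w\le\sqrt N,\qquad \log\frac{8kRNs}{\delta}\le\lambda\le sw,\qquad \Big(\frac{sw^2}{\lambda}\Big)^k\ge\frac{Ns}{w}.$$

*Every MPC instance with $R$ rounds and $N$ machines of memory $s$ is simulated with failure probability $\delta$ by a positional Transformer with $N+1$ nodes, $kR+1$ layers, width $72sw$ and at most $4w+8sw/\lambda$ heads.*

Suppose that $R$, $s$ and $1/\delta$ are at most polynomial in $N$. For fixed $k$, solving for $w$ shows that $kR+1$ layers suffice at width

$$\tilde O\Big(s+(Ns^{k+2})^{1/(2k+1)}\Big).\tag{1}$$

Alternatively, take $w=1$ and $s=(\log N)^{\omega(1)}$. This gives width $O(s)$, at most $2s$ heads, and $(1+o(1))\log N/\log s+O(1)$ layers per round.

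**Remark 5.1.** In the proxy model of [2] with memory $d$, the state of a machine after $L$ rounds depends on at most $(d+1)^L$ machines. Routing there needs $\log N/\log(d+1)$ rounds, which is $(2-o(1))\kappa$ when $s=d^{o(1)}$. Thus Theorem 5.1 cannot be proved through that model.

## 6 Optimality of the trade-off

Give each of $N$ machines $s$ slots, and put $M=Ns$. In the task $\mathsf{Route}$, slot $e$ holds a word $x_e\in[0,1]$ and an address $\pi(e)$, where $\pi$ is a permutation of the slots. Slot $\pi(e)$ must output $x_e$. This is a one-round instance with memory $2s$, in which the destination and tag encode the address.

**Theorem 6.1.** *Consider a positional Transformer with $N+1$ nodes, $L$ layers, width $d$, and arbitrary heads, weights and positional encodings. Let $\Lambda\ge1$. Suppose that, for at least half of all $\pi$, every output is within $1/4$ of that of $\mathsf{Route}$ on $[0,1]^M$ and is $\Lambda$-Lipschitz in $x$ for the Euclidean norm. Then*

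$$\Big(\frac{50\Lambda d^2}{s}\Big)^{L-1}\ \ge\ \frac{Ns}{25000\,\Lambda^4 d}.$$

Exact computation satisfies the hypothesis with $\Lambda=1$. Our two constructions compute $\mathsf{Route}$ exactly, the first for all permutations and the second for a $1-\delta$ fraction (Appendix B.1). The upper and lower bounds therefore concern the same networks.

**Corollary 6.2.** *For positional Transformers with $N+1$ nodes and large $N$:*

1. *For every $\eta>0$ there is $C$ such that, when $d\ge s\log^CN$, the least depth that computes $\mathsf{Route}$ exactly at width $d$ lies between $(1-\eta)\kappa-1$ and $(1+\eta)\kappa+C$.*
2. *For fixed $L\ge2$ and polylogarithmic $s$, the least width at which $L$ layers route half of all permutations exactly is $\tilde\Theta(N^{1/(2L-1)})$.*
3. *For fixed $L$ and $s\le N^{O(1)}$, if some network does so with $L$ layers and width $d$, then the network of Theorem 5.2 does so with $L+1$ layers and width $\tilde O(d)$.*

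*Proof.* In (1), Theorem 6.1 gives $L\ge\log N/\log(50d^2/s)-1$, and Theorem 5.1 gives the upper bound. For fixed $L$, Theorem 6.1 gives $d^{2L-1}=\Omega(Ns^L)$. Equation (1) with $k=L-1$ then proves (2). Since $d\ge s$, we also have $d^{2L+1}=\Omega(Ns^{L+2})$, and Equation (1) with $k=L$ proves (3). ∎

## 7 Limitations and future work

The lower bound concerns one round and real-valued words. It does not exclude savings across many rounds or on finite alphabets. Theorem 5.1 needs a polylogarithmic factor of extra width, and its wiring comes from the probabilistic method. An explicit construction of width $O(s)$ with the same depth on all inputs remains open. As in [2], we do not bound the size of the MLPs, and we make no claim that training finds these configurations.

## References

[1] C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.

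[2] A. Back de Luca, G. Giapitzakis, S. Yang, P. Veličković, K. Fountoulakis. Positional attention: Expressivity and learnability of algorithmic computation. arXiv:2410.01686.

[3] S. Arora et al. Zoology: Measuring and improving recall in efficient language models. arXiv:2312.04927.

[4] J. Liu, H. Yu, C. Sanford, A. Andoni, D. Hsu. Fast attention mechanisms: A tale of parallelism. arXiv:2509.09001.

[5] T-H. H. Chan, K.-M. Chung, W.-K. Lin, E. Shi. MPC for MPC: Secure computation on a massively parallel computing architecture. ITCS, 2020.

[6] Q. Dong, Y. Wang, K. Yi. Communication-oblivious permutation and sorting. arXiv:2610.39922.

[7] V. Chvátal. Lecture notes on the new AKS sorting network. Technical report, Rutgers University, 1992.

[8] Y. Birk. Fiber-optic bus-oriented single-hop interconnections among multi-transceiver stations. J. Lightwave Technology, 1991.

[9] L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC, 1981.

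[10] E. Upfal. An $O(\log N)$ deterministic packet-routing scheme. J. ACM, 1992.

[11] T. Leighton. Tight bounds on the complexity of parallel sorting. IEEE Trans. Computers, 1985.

[12] M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. Allerton, 2011.

[13] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. FOCS, 1991.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[15] K. Hornik, M. Stinchcombe, H. White. Multilayer feedforward networks are universal approximators. Neural Networks, 1989.

# Appendix

## A Background and definitions

### A.1 Parallel Computation with Additive Communication (PCAC)

**Definition A.1.** In a PCAC protocol with memory $m$ and $H$ matrices, processor $i$ holds $X_i\in\mathbb R^m$. Each round specifies disjoint blocks $I_1,\dots,I_H\subseteq[m]$ and $0/1$ matrices $S_1,\dots,S_H$, all independent of the input. Processor $i$ receives $\sum_jS_h[i,j]X_j[I_h]$ for every $h$. It then replaces $X_i$ by a Borel function of $X_i$ and the received vectors. The function may depend on $i$ and on the round.

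**Fact A.1.** *A protocol on $aN$ processors runs on $N$ processors in the same number of rounds, with memory $a^2m$ and $a^2H$ matrices.*

*Proof.* Each processor hosts $a$ virtual ones and keeps $a$ copies of each virtual memory. Cut every $S_h$ into $a^2$ matrices of size $N\times N$, and add the partial sums locally. ∎

### A.2 Additive codes

Number the possible headers $1,\dots,N^2s^2$. Given a capacity $c$, let $p$ be the least prime above $\max(N^2s^2,c)$. Write $\langle a\rangle\in\{0,\dots,p-1\}$ for the residue of $a$. A packet with header $\mu$ and word $v$ has the code

$$\mathsf{code}_c(\mu,v)=\big(\langle\mu^j\rangle\big)_{j=0}^{c}\oplus\big(\langle\mu^j\rangle\, v\big)_{j=0}^{c-1}\in\mathbb R^{2c+1}.$$

**Fact A.2.** *The sum of the codes of $u$ packets determines $u$. If $u\le c$, its first $c+1$ coordinates determine the multiset of headers. If these headers are distinct, the words are linear functions of the last $c$ coordinates, with coefficients determined by the headers.*

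*Proof.* The first coordinate is $u$. The next $u$ coordinates give the power sums of the headers in $\mathbb F_p$. Since $u<p$, Newton's identities recover the monic polynomial with these roots. For distinct headers, the matrix $(\langle\mu^j\rangle)_{0\le j<u,\,\mu}$ is an invertible Vandermonde matrix modulo $p$. Its integer determinant is therefore nonzero. ∎

### A.3 Classical results

- **König's theorem.** A bipartite multigraph of maximum degree $\Delta$ is a union of $\Delta$ matchings.
- **Columnsort [11].** For $n$ a power of two, $n$ records can be sorted by fixed permutations and four stages that each sort fixed disjoint groups of size $O(n^{2/3})$. By recursion, for every fixed $\alpha>0$, a constant number of stages with groups of size at most $n^\alpha$ suffices for large $n$.
- **Sampling [14, Theorem 4].** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
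- **Universal approximation [15].** Under any probability measure, two-layer ReLU networks approximate every Borel function in probability. The theorem is stated for squashing functions, and a difference of two ReLUs is one.

## B Expressivity results

### B.1 Proof of Theorems 5.1 and 5.2 (Positional Transformers simulate MPC)

We combine three lemmas.

**Lemma B.1.** *For every $\eta>0$ there is $C$ such that, for large $N$ and $d\ge s\log^CN$, one PCAC protocol delivers the packets of any MPC round in at most $(1+\eta)\kappa+C-1$ rounds. It has $N$ processors, memory $d-1$ and at most $s-1+d^{1-1/C}$ matrices.*

**Lemma B.2.** *Under the hypotheses of Theorem 5.2, there is a random PCAC protocol that computes $\mathsf T$ on each input with probability at least $1-\delta/2$. It has $N$ processors, $kR+1$ rounds, memory $72sw-1$ and at most $4w+8sw/\lambda-1$ matrices.*

**Lemma B.3.** *Consider a PCAC protocol with $N$ processors, $L$ rounds, memory $m$ and $H$ matrices. A positional Transformer with $N+1$ nodes, $L$ layers, width $m+1$ and $H+1$ heads approximates it in probability under any input distribution.*

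*Suppose moreover that, on some set of inputs, the coordinates split into control coordinates with finitely many values and bounded data coordinates, in the same way at every processor. Suppose each local function is affine in its data coordinates once its control coordinates are fixed. Then one configuration reproduces every round exactly on this set.*

For Theorem 5.1, spend one round computing the first packets and apply Lemma B.1 $R$ times. The last round of each application also performs the next local computation of $\mathsf T$. For Theorem 5.2, average over the input distribution to fix the random choices in Lemma B.2. Lemma B.3 then gives condition (1) of Definition 4.1.

Both routing protocols keep two kinds of quantities, in separate coordinates. The first are $O(\log(Ns))$-bit integers determined by the headers. The second are integer combinations of words with $O(\log(Ns))$-bit coefficients. Each routing step is linear in the second kind, with coefficients determined by the first.

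For a $b$-bit instance, all coordinates therefore have $b+O(\log(Ns))$ bits and can be treated as control coordinates. This gives condition (2). For $\mathsf{Route}$, the addresses and the quantities of the first kind are the control coordinates. This gives the exactness used in Section 6. ∎

### B.2 Proof of Lemma B.1 (Routing on all inputs)

Fix $0<\epsilon\le1/10$, and put

$$t=\lceil1/\epsilon\rceil,\qquad\gamma=\epsilon^2/4,\qquad D=d^2/s .$$

Hidden constants and the exponents in $\mathrm{polylog}\,N$ depend only on $\epsilon$. The constant $C$ is chosen last.

#### B.2.1 Large width

Suppose $d>N^{\gamma/8}$. Here a standard sorting argument takes $O(1)$ rounds.

Put $s'=\max(s,\lceil N^{\gamma/16}\rceil)$. Each machine pads its packets to $s$ with blanks and adds $s$ dummies addressed to itself. There are $2Ns\le(s')^{O(1)}$ records. Columnsort sorts them in $O(1)$ stages with groups of size at most $s'$, which we pack into processors holding $O(s')$ records each. By König's theorem, a fixed permutation of the records takes $O(1)$ rounds with $s'$ matrices.

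Sort by destination, with real packets before dummies and with blanks last. Erase the blanks and every record whose destination equals that of the record $s$ places earlier. Exactly $s$ records per destination remain, including all real packets. After a second sort, a fixed permutation delivers them. The memory $O(s')$ and the $s'$ matrices are within the stated bounds.

From now on, $s\le d\le N^{\gamma/8}$.

#### B.2.2 The network

**Parameters.** Let $C_0$ be a constant fixed in B.2.4. Choose powers of two as follows:

- $c$ is the least one that is at least $D^\epsilon$;
- $\bar s$ is the least one that is at least $\max(s,c^2)$;
- $w$ is the greatest one that is at most $d/(\bar s\log^{C_0}N)$.

Set

$$B=\bar sw^2/c^2,\qquad r=\lceil36\log N\rceil,\qquad A=64r^t,\qquad J=\lceil\epsilon\kappa\rceil .$$

We have $c^2\le4d^{4\epsilon}$, $\bar s\le2sc^2$ and $D\ge d\ge s\log^CN$. For $C$ large in terms of $\epsilon$ and $C_0$, it follows that $w\ge1$ and

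$$w^2\le B\le D\le N,\qquad B\ge\frac{D^{1-4\epsilon}}{128\log^{2C_0}N}\ge D^{1-5\epsilon}.$$

**Groups.** Add idle machines to reach a power of two $\bar N<2N$. All machines form the single group of level $0$. Split it into at most $B$ equal children, and split every later group into $B$ equal children, so that the groups of level $k=\lceil\log_B\bar N\rceil$ are single machines. Then $k\le\kappa/(1-5\epsilon)+2$.

**Buses and switches.** A *bus* is touched by a fixed set of processors. In one round each of them writes a vector on it, and all of them receive the sum.

At level $0$, each machine has $\bar s/c$ buses and places at most $c$ of its packets on each. A group $G$ of level $\ell<k$ has $A|G|/w^2$ *switches*. Each switch has $cB$ output buses of level $\ell+1$, divided equally among the children of $G$. Thus a child $G'$ gets at least $c$ buses from each switch, and $A|G'|\bar s/c$ buses in all. Each machine touches its own buses of levels $0$ and $k$.

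Every bus $x$ of $G$ has $r$ *ports*. Each port is attached to an independent uniform switch of $G$. A switch has at most $rcB$ ports in expectation. By the Chernoff bound, with probability $1-o(1)$ all switches have at most $2rcB$.

For every header $\mu$ addressed to $G$ and every $i\in[r]$, choose an *exit* $y_i(x,\mu)$ independently. It is uniform among those outputs of the switch at port $i$ that belong to the child containing the destination of $\mu$.

A switch is a $w\times w$ grid of virtual processors. Its ports are divided evenly among the rows and its outputs among the columns. Every processor touches the buses of its row and of its column. Each port–output pair thus has one *responsible* processor, which touches both buses.

**Fact B.1.** *With probability $1-o(1)$, the following holds for every group $G$, every child $G'$, and every set $T$ containing at most a $1/64$ fraction of the buses of $G'$. There is a set $X_T$ of at most $2|T|/c$ buses of $G$ such that at most $|T|$ pairs $(x,\mu)$ with $x\notin X_T$ have all their exits in $T$.*

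*Proof.* The numbers of switches, buses and pairs $(x,\mu)$ are each at most $N^6$.

First fix a set $U$ of $u\ge1$ switches of one group, forming at most a $1/32$ fraction of its switches. A bus has at least $r/2$ ports in $U$ with probability at most $2^r32^{-r/2}\le2^{-r/2}$, independently of other buses. The probability that some $U$ has $|U|$ such buses is at most

$$\sum_{u\ge1}N^{12u}\,2^{-ru/2}\le\sum_{u\ge1}N^{-6u}=o(1).\tag{2}$$

Fix ports for which this does not occur.

Given $T$, call a switch of $G$ *heavy* if more than half of its outputs to $G'$ lie in $T$. Heavy switches number at most $2|T|/c$ and form at most a $1/32$ fraction. Let $X_T$ consist of the buses with at least $r/2$ ports at heavy switches. Then $|X_T|\le2|T|/c$.

A pair $(x,\mu)$ with $x\notin X_T$ has all its exits in $T$ with probability at most $2^{-r/2}$, independently of other pairs. The union bound over sets $T$ of size $u\ge1$ and sets of $u$ pairs is again (2). The case of empty $T$ is immediate. ∎

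Fix a network satisfying Fact B.1 and the bound on ports. The rest of the protocol is deterministic.

#### B.2.3 Waves

We run $J$ waves. A packet enters a wave by being *injected* on a bus, and it stays *live* until it is dropped. In wave $1$, all packets are injected at level $0$. Buses also carry *probes*, which are copies of headers. At level $\ell<k$, a wave obeys these rules.

1. If $t$ divides $\ell$, the probes on a bus are exactly the headers of its live packets. Otherwise they are the copies that survived from level $\ell-1$, together with the headers of the packets injected there.
2. Each probe sends a copy to each of its $r$ exits. A bus that receives more than $c$ copies *overflows* and discards them. On all other buses the copies survive.
3. Each live packet advances to its first exit that does not overflow. If there is none, the packet is *dropped* and is injected on the same bus in the next wave.

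A packet that reaches level $k$ is delivered. Packets dropped in wave $J$ are *left over*.

By induction on the level, every live packet has a probe on its bus. Hence at most $c$ packets advance to any bus in one wave. By induction on $j$, a bus holds at most $jc$ live packets and at most $jc$ probes in wave $j$.

**Fact B.2.** *At most $N^{1-\gamma}$ packets are left over.*

*Proof.* Let $m_j$ be the number of packets injected in wave $j$. Fix a level $\ell<k$ and a group $G'$ of level $\ell+1$. Let $m_j(G')\le s|G'|$ of these packets be addressed to $G'$.

Probes are reset every $t$ levels, so a packet causes at most $r^t$ copies at level $\ell+1$. The set $T$ of overflowing buses of $G'$ therefore satisfies

$$|T|\le\frac{r^t\,m_j(G')}{c}\le\frac1{64}\cdot\frac{A|G'|\bar s}{c}.$$

By Fact B.1, the number of packets addressed to $G'$ and dropped at level $\ell$ is at most

$$Jc\cdot\frac{2|T|}{c}+|T|\le3J|T| .$$

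Summing over groups and levels gives $m_{j+1}\le3Jkr^t\,m_j/c$. Now $3Jkr^t\le\mathrm{polylog}\,N$ and $c\ge\log^{\epsilon C}N$. For large $C$ we get $m_{j+1}\le m_j/\sqrt c$, and so

$$m_{J+1}\le Ns\,D^{-\epsilon^2\kappa/2}=sN^{1-2\gamma}\le N^{1-\gamma}.\qquad∎$$

#### B.2.4 Timing and resources

Information about a bus is *known at time $a$* if all processors touching it have the information after round $a$. Put

$$a_{j,\ell}=2j-1+\ell+2\lfloor\ell/t\rfloor .$$

We claim that in wave $j$ the probes of level $\ell$ are known at time $a_{j,\ell}$, and its live and dropped packets at time $a_{j,\ell}+2$. The machines write their codes in round $1=a_{1,0}$. Given the probes at time $a=a_{j,\ell}$, the next three rounds are as follows.

- **Round $a+1$.** For each probe $\mu$ and each port, the responsible processor writes $\mathsf{code}_c(\mu,0)$ on the exit. By Fact A.2, overflows and surviving copies become known.
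- **Round $a+2$.** For each probe and port, the responsible processor writes the overflow bit of that exit back on the incoming bus. Ordering the probes by header gives each bit its own coordinate, among $Jcr$ in all. The processors touching the bus now know which live packets are dropped and which port each of the others takes.
- **Round $a+3$.** For each advancing packet, the responsible processor writes its code on the chosen exit. At most $c$ distinct packets arrive, so they can be decoded.

If $t\nmid\ell+1$, then $a_{j,\ell+1}=a+1$. The copies arrive at that time, and the advancing packets arrive at time $a_{j,\ell+1}+2$. If $t\mid\ell+1$, then $a_{j,\ell+1}=a+3$, so the advancing packets arrive in time to define the new probes. Finally, packets dropped in wave $j$ are known at time $a_{j,\ell}+2=a_{j+1,\ell}$, in time for injection. This proves the claim.

All waves therefore finish by time

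$$a_{J,k-1}+3\le(1+2\epsilon)k+2J+1\le\Big(\frac{1+2\epsilon}{1-5\epsilon}+2\epsilon\Big)\kappa+O(1).\tag{3}$$

We next implement the buses in PCAC. At a given level, a row, column or machine touches at most $h=2(r+A)\bar sw/c$ buses. Each bus belongs to at most $r+1$ such sets. Greedy colouring with $(r+1)h$ colours per level gives distinct colours to buses that share a processor.

Use one block and one matrix per colour. The matrix has entry $1$ exactly when two processors, possibly equal, touch a common bus of that colour. A block needs $O(Jcr)$ coordinates per wave.

There are $O(kAN)$ virtual processors. Fact A.1 gives $N$ processors with memory $\bar sw\,\mathrm{polylog}\,N$ and $(\bar sw/c)\,\mathrm{polylog}\,N$ matrices. These exponents do not depend on $C_0$. Choose $C_0$ so that the memory is at most $d/\log N$ and there are at most $d/c\le d^{1-\epsilon}$ matrices.

#### B.2.5 Delivering the leftover packets

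Assign each leftover packet to the first processor touching its bus. We deliver these packets in $O(1)$ rounds, with one matrix per round and memory $O(s+d/\log N)$.

Put $m=\lfloor N^{1-\gamma}\rfloor$, $\rho=\lceil N^{\gamma/8}\rceil$ and $Q=16m\rho$. We call the elements of $[Q]$ *cells*.

**Fact B.3.** *There are sets $\Gamma(i)\subseteq[Q]$ of size at most $\rho$, for $i\in[N]$, with the following property. In every nonempty $S\subseteq[N]$ of size at most $m$, fewer than $2|S|\log(2N)/\rho$ members lack a private cell, meaning a cell that belongs to no other member of $S$.*

*Proof.* Form each $\Gamma(i)$ from $\rho$ uniform draws. Fix $U\subseteq S$ and reveal the draws of $U$ last. If no member of $U$ has a private cell, at least half of the draws of $U$ repeat an earlier draw from $S$. This has probability at most $2^{\rho|U|}16^{-\rho|U|/2}=2^{-\rho|U|}$.

There are at most $(2N)^\sigma$ pairs $(S,U)$ with $|S|=\sigma$. The total probability of a violation is at most $\sum_{\sigma\ge1}(2N)^{-\sigma}<1$. ∎

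Repeatedly removing the members with a private cell therefore empties any such $S$ in $O(1)$ iterations.

**Sorting.** An array of at most $N^{1-\gamma/2}$ records, one per processor and padded to a power of two, can be sorted in $O(1)$ rounds. By Columnsort it suffices to sort groups of size $g\le N^{\gamma/2}$, and there are enough processors to give each group $g^2$ of them. Processor $(a,b)$ compares records $a$ and $b$, breaking ties by index. A row sum gives the rank of record $a$. Processor $(a,\mathrm{rank}(a))$ then contributes that record to a column sum.

**Collecting.** At most $m$ processors hold leftover packets. Each such processor $i$ adds its list of packets, with a counter $1$, to every cell in $\Gamma(i)$. A cell whose counter equals $1$ stores the list and returns an acknowledgement. Processors that receive an acknowledgement stop. The others repeat, with a fresh array of $Q$ processors hosting the cells. By Fact B.3, every list is stored after $O(1)$ iterations.

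Copy each stored list to $d$ processors, each of which keeps at most one packet. Sort by header and erase repetitions.

**Regrouping.** Associate with a packet addressed to $j$ the vector $(1,j,j^2)\oplus\mathsf{code}_s(\mu,v)$. Let $Z_j$ be the sum of these vectors over the leftover packets addressed to $j$. We compute $\sum_{j:\,y\in\Gamma(j)}Z_j$ at every cell $y$.

Copy each packet to $\rho$ processors, and make one record for each $y\in\Gamma(j)$. Add one zero marker per cell. Sort by cell, with the marker last, and take prefix sums in one round. Then sort the markers to the front in order and subtract consecutive ones.

All arrays in these two steps have length $O(Qd\rho)=O(N^{1-5\gamma/8})$, so they can be sorted as above.

**Delivering.** Consider a sum of vectors $Z_j$, with repetitions allowed, whose first coordinates are $z_0,z_1,z_2$. Call it *pure* if $z_0>0$ and $z_0z_2=z_1^2$. By the equality case of Cauchy–Schwarz, this holds exactly when it involves a single destination, namely $z_1/z_0$.

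Each pure cell offers its content with a counter $1$. Processor $j$ receives the sum of the offers from $\Gamma(j)$. If this sum is pure with destination $j$, the processor divides by the counter to obtain $Z_j$. It subtracts $Z_j$ from its cells in the next round.

While a destination $j$ is unserved, all its cells contain $Z_j$, so it hears no offer meant for another destination. It is therefore served as soon as it has a private cell among the unserved destinations. Other processors accept nothing. By Fact B.3, all destinations are served in $O(1)$ iterations. Each decodes its at most $s$ packets by Fact A.2.

Together with (3), and with $\epsilon$ small in terms of $\eta$, this proves Lemma B.1. ∎

### B.3 Proof of Lemma B.2 (Routing in exactly $k$ rounds)

**Layout.** Let $N_0$ be the greatest power of four that is at most $N$. Divide the machines into $N_0$ *bundles* of at most four machines. Let $s_0$ be the power of two in $[4s,8s)$. A bundle sends and receives at most $s_0$ packets per round.

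Write $w=2^\omega$, $N_0=2^gw^2$ and $s_0w^2/\lambda=2^\beta$. Put $f=k\beta-g-\omega$. The hypotheses give

$$\beta\ge\omega,\qquad2^f\ge s_0,\qquad2^{g+\beta}=N_0s_0/\lambda.\tag{4}$$

Arrange $N_0$ processors in $2^g$ grids of size $w\times w$. A grid has a $g$-bit name. A row is named by $\omega$ bits followed by the name of its grid. A column is named by the name of its grid followed by $\omega$ bits.

A *link* is a string of $g+\beta$ bits. It is written by the column named by its first $g+\omega$ bits and read by the row named by its last $g+\omega$ bits. Every processor of that row receives the sum of the contributions from that column.

The links form a bipartite multigraph between columns and rows, of degree $2^{\beta-\omega}=s_0w/\lambda$. By König's theorem, that many blocks and matrices serve all links in one round. We use codes of capacity $4\lambda$, so memory $9s_0w\le72sw-1$ suffices.

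**Routes.** Choose independent uniform bijections $\tau_1,\dots,\tau_{R+1}$ from bundles to grid positions. For every MPC round and possible header, choose an independent uniform $z\in\{0,1\}^f$. In MPC round $q$, a packet from bundle $i$ to bundle $j$ has the route

$$\mathrm{grid}(\tau_q(i))\ \oplus\ z\ \oplus\ \mathrm{row}(\tau_{q+1}(j))\ \in\{0,1\}^{g+k\beta}.$$

Its $\ell$-th link, for $\ell\in[k]$, is the substring of length $g+\beta$ that begins after $(\ell-1)\beta$ bits.

**Execution.** Before hop $\ell$, each packet is held by all processors of one row. This row lies in the grid named by the first $g$ bits of the packet's $\ell$-th link. It meets the column of that link in exactly one processor, which contributes the code of the packet.

If the link carries at most $4\lambda$ packets, the reading row decodes them by Fact A.2. The last $g$ bits of a link are the first $g$ bits of the next, so the invariant continues. After hop $k$, the row of $\tau_{q+1}(j)$ has all packets for bundle $j$. In the same local step, it performs the computations of that bundle and prepares the first hop of the next MPC round.

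One initial round with $4w$ matrices gives every row the inputs of the machines placed in it by $\tau_1$. In the very last hop, each of the $N$ processors reads the links of the row containing its own machine's bundle, and produces that machine's output. There are $kR+1$ rounds. The number of matrices is $\max(4w,s_0w/\lambda)\le4w+8sw/\lambda-1$.

**Congestion.** Fix an input. It determines the packets of every round of $\mathsf T$. Fix also $q$, a hop, a link and the bijection $\tau_{q+1}$. Using this link prescribes $a$ bits of the source grid, $b$ bits of $z$ and $a'$ bits of the target row, where $a+b+a'=g+\beta$.

Let $Z$ be the number of routes using the link, and put $Y=\mathbb E[Z\mid\tau_q]$. Given $\tau_q$, the variable $Z$ is a sum of independent indicators. Hence $\mathbb E\,2^Z\le\mathbb E\,e^Y$.

If $a=0$ or $a'=0$, at most $N_0s_02^{-a-a'}$ packets have the prescribed source and target bits. Then $Y\le\lambda$ by (4).

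Otherwise the substring contains all of $z$, so $b=f$. Let $\phi(i)$ be $2^{-f}$ times the number of packets from bundle $i$ that have the prescribed target bits. By (4),

$$0\le\phi(i)\le1,\qquad 2^{-a}\sum_i\phi(i)\le\lambda .$$

Now $Y$ is the sum of $\phi$ over a uniform set of $2^{-a}N_0$ bundles. The sampling theorem and the inequality $e^x\le1+(e-1)x$ on $[0,1]$ give $\mathbb E\,e^Y\le e^{(e-1)\lambda}$.

In both cases $\mathbb E\,2^Z\le2^{3\lambda}$, so $\Pr[Z>4\lambda]\le2^{-\lambda}$. There are at most $8kRNs/\lambda$ choices of round, hop and link. Some link is therefore overloaded with probability at most $\delta/\lambda\le\delta/2$. If none is, the execution is correct. ∎

### B.4 Proof of Lemma B.3 (Positional Transformers simulate PCAC)

**Communication.** Put $S_0=0$, and give each $S_h$ a zero row for the sink. For $0\le h\le H$, define

$$A^{(h)}[i,j]=\frac{1+S_h[i,j]}{3N}\quad(j\le N),$$

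and give the remaining mass of each row to the sink. These matrices are positive and row-stochastic. As observed in [2], they are realized exactly by $P=W_K=I$ and $W_Q=\ln A^{(h)}$, taken entrywise.

While the sink row of $X$ is zero, $3N(A^{(h)}-A^{(0)})X$ consists of the sums prescribed by $S_h$. Take identity value matrices, and let $W_O$ form these differences and select the blocks $I_h$.

**Computation.** The required row-wise map reads the identifier, applies the function of that processor and copies the identifier. It outputs zero at the sink, whose identifier is $0$. This map is Borel, and with it the layer reproduces the round.

We replace these maps by MLPs by induction on the depth. First approximate the last map in probability under the law of its exact input. The resulting layer is globally Lipschitz. It then suffices to approximate the preceding layers to a correspondingly smaller error, which the induction hypothesis allows.

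**Exactness.** Let $\phi(u,v)$ be one coordinate of the row-wise map. Here $u$ is the control vector, including the identifier, and $\phi$ is affine in the bounded data vector $v$. Choose a linear functional $\psi$ that is injective on the finitely many values of $u$. Order these values and choose thresholds so that

$$\theta_1<\psi(u_1)<\theta_2<\psi(u_2)<\cdots .$$

Put $\Delta_1=\phi(u_1,\cdot)$ and $\Delta_j=\phi(u_j,\cdot)-\phi(u_{j-1},\cdot)$ for $j>1$. For large $K$,

$$\phi(u,v)=\sum_j\Big[\mathrm{ReLU}\big(K(\psi(u)-\theta_j)+\Delta_j(v)\big)-\mathrm{ReLU}\big(K(\psi(u)-\theta_j)\big)\Big].$$

Indeed, at $u=u_i$ the $j$-th term is $\Delta_j(v)$ for $j\le i$ and zero otherwise. The right side is a two-layer ReLU network. ∎

## C Proof of the lower bound (Theorem 6.1)

We build a matrix from products of Jacobian entries and bound its rank in two ways. Put $t=\lceil M/(4\Lambda)\rceil$.

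### C.1 Many Jacobians

Fix a permutation $\pi$ satisfying the hypothesis. The network is continuous and piecewise affine in $x$. Its $M\times M$ Jacobian $J$ exists off finitely many hyperplanes, and each row has norm at most $\Lambda$.

When $x_e$ goes from $0$ to $1$, output $\pi(e)$ increases by at least $1/2$. The average of $\sum_eJ[\pi(e),e]$ over the cube is therefore at least $M/2$. Choose a point off the hyperplanes where the sum is at least $M/2$. Since no entry exceeds $\Lambda$, at least $t$ of its terms are at least $1/4$. Select $t$ of them. Their positions form a matching $\sigma$ of size $t$ contained in $\pi$.

Such a matching is contained in $(M-t)!$ permutations. The family $\Sigma$ of distinct matchings obtained thus satisfies

$$|\Sigma|\ge\frac{M!}{2(M-t)!}\ge\frac12\Big(\frac Me\Big)^t.$$

For each $\sigma\in\Sigma$, keep one associated Jacobian $J_\sigma$. Define

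$$K[\sigma,\sigma']=\prod_{(i,j)\in\sigma'}J_\sigma[i,j]\qquad(\sigma,\sigma'\in\Sigma).$$

The diagonal entries of $K$ are at least $4^{-t}$. A matching uses $t$ distinct rows of $J_\sigma$. Summing first over this set of rows shows that each row of $K$ has squared norm at most

$$\binom Mt\Lambda^{2t}\le(4e\Lambda^3)^t.$$

The trace of a matrix is at most the sum of its singular values. By Cauchy–Schwarz,

$$\operatorname{rank}K\ge\frac{(\operatorname{tr}K)^2}{\|K\|_F^2}\ge\frac{|\Sigma|}{(64e\Lambda^3)^t}\ge\Big(\frac{M}{1000\Lambda^3}\Big)^t.\tag{5}$$

### C.2 Few polynomials

By the chain rule, each of these Jacobians has the form

$$J=D_LT_L\cdots D_1T_1E .$$

Here $E$ inserts $x$ into the input. The matrix $T_\ell$ is the linear map formed by the attention and the residual connection of layer $\ell$. Because attention is positional, these matrices depend on neither $\pi$ nor $x$.

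The matrix $D_\ell$ comes from the MLPs. It is block diagonal, with $N+1$ blocks of size at most $d\times2d$, so it has at most $4Nd^2$ variable entries. In $D_L$ we keep only the $M$ output rows, which leaves at most $2Md$ variable entries.

A product of $t$ entries of $J$ is homogeneous of degree $t$ in the entries of each $D_\ell$. Forms of degree $t$ in $v$ variables span a space of dimension at most $\binom{v+t}{t}\le(e(1+v/t))^t$. Each column of $K$ lists the values of one such product at the same $|\Sigma|$ points. Using $t\ge M/(4\Lambda)$ and $d\ge s$, we obtain

$$\operatorname{rank}K\le\Big[e\Big(1+\frac{16\Lambda d^2}{s}\Big)\Big]^{t(L-1)}\big[e(1+8\Lambda d)\big]^t\le\Big[\Big(\frac{50\Lambda d^2}{s}\Big)^{L-1}25\Lambda d\Big]^t.\tag{6}$$

Comparing (5) with (6) and taking $t$-th roots proves the theorem. ∎
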